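# A Short Proof that Linear Pathway Progression Is Recoverable from Mutation Data with Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Raphael and Vandin (2015) proposed to infer cancer pathways and their order by finding the ordered partition of $n$ genes into $K$ sets that explains a mutation matrix with the fewest corrections. Their main theorem says that, given enough samples, this recovers the true partition with high probability. It assumes a uniform generative model with pathways of equal size, in which each sample has one random entry flipped with a small probability $q$.

We give a short, self-contained proof of this theorem. It rests on one observation: for every wrong partition there is a single gene such that every error-free sample whose last mutation is in that gene contradicts the partition. The proof needs no classification of wrong partitions, no exact computation of an expected cost, and no martingale. In the same model it also gives more: recovery is possible for every $q<1/(n-K+1)$, and for $q\le 1/(2n)$ it succeeds with probability at least $1-\delta$ from $16n(n\ln K+\ln\frac1\delta)$ samples. We also give proofs of a few lines for recovery without errors and for NP-hardness.

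## 1. INTRODUCTION

Tumors acquire their driver mutations over time, but a sequencing study usually sees each tumor only once. The order of the mutations must then be deduced by comparing patients. Two regularities make this feasible. Mutations tend to follow a common order (Fearon and Vogelstein, 1990), and a tumor seldom carries two driver mutations in one pathway (Yeang et al., 2008).

Raphael and Vandin (2015) combined the two in the *pathway linear progression model*, which they fit by minimizing the number of entries of the data that must be changed. Their Theorem 2.3 justifies this objective: in a random model with errors, the true partition is the unique minimizer with high probability. The purpose of this article is to prove that theorem more simply, for its entire range of parameters.

### 1.1. Previous work

The closest work is the proof of Raphael and Vandin (2015). It begins by computing the expected cost of the true partition exactly. It then divides the wrong partitions into two families: those that merge genes of different pathways, and those that reverse two pathways. It estimates the expected cost in each family, and concludes with Azuma's inequality and a union bound over pairs of genes. The last step needs some repair as printed, since the martingale is attached to one partition, while many partitions share each pair. We know of no other proof.

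Later work added gene expression data to the optimization problem (Fleck et al., 2016) or replaced it by probabilistic inference (Cristea et al., 2017; Mohaghegh Neyshabouri et al., 2020). Vandin et al. (2016) studied the sample complexity of a different task, the identification of mutually exclusive gene sets.

We take from Raphael and Vandin (2015) the model and the plan of charging a wrong partition for the samples that contradict it. Our tail estimate is the standard exponential moment argument of Chernoff (1952). Independent sets were used to prove the hardness of mutual exclusivity problems by Vandin et al. (2012).

### 1.2. Contributions

First, we prove the recovery theorem with errors (Corollary 2.4) from two counting lemmas and Markov's inequality. One lemma treats all wrong partitions at once, by looking at the earliest misplaced gene. The other limits how much a random flip can favor a wrong partition. The argument yields a stronger bound in the same model (Theorem 2.3), and the original formula for $q$ enters only through a crude inequality.

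Second, the first lemma turns recovery without errors into a coupon collector problem. In the uniform model, this lowers the sufficient number of samples from $Kn^2\ln\frac{2n^2}{\delta}$ to $Ks\ln\frac n\delta$, where $s$ is the size of the largest pathway (Theorem 2.2).

Third, we give one reduction that proves NP-hardness for every $K\ge2$, with or without the side constraint imposed in the original article (Theorem 2.1). The recovery results do not depend on it.

## 2. METHODS

### 2.1. Model and problem definition

A *mutation matrix* $M$ is a binary $m\times n$ matrix whose rows are samples and whose columns are genes. An entry 1 is a *mutation*, and a *flip* changes one entry. Fix $K$ with $2\le K\le n$. A *partition* is an ordered partition $\mathcal Q=(Q_1,\dots,Q_K)$ of the genes into $K$ sets. The sets are nonempty, as in Raphael and Vandin (2015, section 2.3).

**Pathway linear progression model.** A row *fits* $\mathcal Q$ if, for some $t\in\{0,\dots,K\}$, it has exactly one mutation in each of $Q_1,\dots,Q_t$ and no others.

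This restates the two requirements of exclusivity and progression. Note that $t$ is necessarily the number of mutations in the row. The *cost* $f(M,\mathcal Q)$ is the least number of flips after which every row of $M$ fits $\mathcal Q$.

**Pathway linear progression reconstruction problem.** Given $M$ and $K$, find a partition $\mathcal Q$ of minimum cost.

All proofs are given in the Appendix.

**Theorem 2.1.** *For every $K\ge2$ the reconstruction problem is NP-hard, with or without the requirement that a given column belong to a given set.*

### 2.2. Conditions for reconstruction with errors

Fix a true partition $\mathcal P=(P_1,\dots,P_K)$ and $0<\delta<1$. In the uniform model $UPLPM(\mathcal P)$, each row is generated independently as follows. A stage $t$ is drawn uniformly from $\{1,\dots,K\}$, and one uniformly chosen gene is mutated in each of $P_1,\dots,P_t$, independently. We call such a row *clean*, and say that it *ends at* its mutated gene in $P_t$. A clean row ends at a given gene of $P_k$ with probability $1/(K|P_k|)$.

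**Theorem 2.2.** *Let $M$ be generated from $UPLPM(\mathcal P)$, and let $s=\max_k|P_k|$. If $m\ge Ks\ln\frac n\delta$, then $\mathcal P$ is the unique optimal solution with probability at least $1-\delta$.*

Since $s\le n$, this contains Theorem 2.2 of Raphael and Vandin (2015).

In the model with errors, $UPLPM(\mathcal P,q)$, all sets of $\mathcal P$ have size $n/K$. Each clean row independently suffers an *error* with probability $q$, which is the flip of one uniformly chosen entry. A clean row now ends at each gene with probability exactly $1/n$.

**Theorem 2.3.** *Let $\tilde M$ be an $m\times n$ matrix from $UPLPM(\mathcal P,q)$, and let $\varepsilon>0$ satisfy $(n-K+1)q+n\varepsilon\le1$. Then $\mathcal P$ fails to be the unique optimal solution with probability at most*
$$K^n\exp\left(-\frac{m\varepsilon^2}{4(q+\varepsilon)}\right).$$

The main theorem of Raphael and Vandin (2015) follows. It is printed there in two versions, which correspond to $\eta=2K$ (their section 2.2) and $\eta=K^2$ (their Appendix) below. We prove both.

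**Corollary 2.4** (Raphael and Vandin, 2015, Theorem 2.3). *Let $\eta\in\{2K,K^2\}$ and $\varepsilon>0$, and suppose that*
$$q=\frac{K^2n(K-\varepsilon n^2)}{n^3(K-1)^2+n^3K-\eta n^2+2K^3}\ \ge\ 0. \tag{1}$$
*Let $\tilde M$ be an $m\times n$ matrix from $UPLPM(\mathcal P,q)$. If $m\ge\frac8{\varepsilon^2}\ln\frac{2n^2}\delta$, then $\mathcal P$ is the unique optimal solution with probability at least $1-\delta$.*

Theorem 2.3 applies to every $q<1/(n-K+1)$, whereas (1) forces $q<2K/n^2$. When $q\le1/(2n)$, the choice $\varepsilon=1/(2n)$ shows that $16n(n\ln K+\ln\frac1\delta)$ samples suffice. For example, take $K=5$, $n=25$, $q=0.005$ and $\delta=0.05$. Corollary 2.4 asks for more than five million samples, while Theorem 2.3 with $\varepsilon=0.0358$ shows that 5,600 are enough.

## 3. CONCLUSIONS

In the uniform model with pathways of equal size, recovery comes down to one comparison. Every wrong partition is contradicted by at least a $1/n$ fraction of the clean rows, and rows with an error favor it by at most $(n-K)/n$ on average.

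Our results with errors keep the assumptions of the original theorem: $K$ is known, the pathways have equal size, and each sample has at most one error. They do not cover independent errors in every entry, and we do not claim that the bounds are optimal.

## 4. APPENDIX

### 4.1. Two lemmas

**Lemma 4.1.** *For every partition $\mathcal Q\ne\mathcal P$ there is a gene $g$ such that no clean row ending at $g$ fits $\mathcal Q$.*

**Proof.** Let $k$ be the least index with $P_k\not\subseteq Q_k$, and take $g\in P_k\setminus Q_k$. A clean row ending at $g$ has $k$ mutations: $g$, and one in $P_j\subseteq Q_j$ for each $j<k$. None of them is in $Q_k$, so the row does not fit $\mathcal Q$. ∎

**Lemma 4.2.** *For every clean row and every partition $\mathcal Q$, the number of single flips after which the row fits $\mathcal Q$ exceeds the corresponding number for $\mathcal P$ by at most $n-K$.*

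**Proof.** Let the row have $t$ mutations. After a flip it has $u=t\pm1$ mutations, and a fit requires $0\le u\le K$. Let $r$ be the number of such values $u$. Each of them is attained by a flip that gives a fit to $\mathcal P$: remove the mutation in $P_t$, or add one in $P_{t+1}$. So at least $r$ flips work for $\mathcal P$.

For a fit to $\mathcal Q$, the value $u$ prescribes the number of mutations in every set $Q_j$. A flip changes only one of these numbers, so $u$ determines the set in which the flip must occur. Hence at least $K-r$ of the nonempty sets $Q_j$ contain no flip that works, and at most $n-K+r$ flips work for $\mathcal Q$. ∎

### 4.2. Proofs

**Proof of Theorem 2.1.** Computing the independence number $\alpha$ of a 3-regular graph $G=(V,E)$, or equivalently its minimum vertex cover, is NP-hard (Mohar, 2001). Let $M$ be the edge–vertex incidence matrix of $G$, with $K$ zero columns appended. We show that the minimum cost is $|E|-3\alpha$.

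Given $\mathcal Q$, let $S=V\cap Q_2$, and let $e_i$ count the edges with exactly $i$ ends in $S$. Then $e_1+2e_2=3|S|$. An edge with no end in $S$ needs at least one flip, and an edge with both ends in $S$ needs at least two. Therefore
$$f(M,\mathcal Q)\ \ge\ e_0+2e_2\ =\ |E|-3(|S|-e_2)\ \ge\ |E|-3\alpha,$$
since deleting one end of each edge inside $S$ leaves an independent set.

Equality holds if we put a maximum independent set in $Q_2$, the other vertices in $Q_1$, and one zero column in each set. Requiring a given zero column to lie in a given set does not change this minimum. ∎

**Proof of Theorem 2.2.** The probability that there is a gene at which no row ends is at most $n(1-\frac1{Ks})^m\le ne^{-m/(Ks)}\le\delta$. If there is no such gene, Lemma 4.1 gives $f(M,\mathcal Q)>0=f(M,\mathcal P)$ for all $\mathcal Q\ne\mathcal P$. ∎

**Proof of Theorem 2.3.** Fix $\mathcal Q\ne\mathcal P$, and define the independent, identically distributed variables
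$$D_i=\mathbf 1[\text{row $i$ of $\tilde M$ fits }\mathcal P]-\mathbf 1[\text{row $i$ of $\tilde M$ fits }\mathcal Q].$$
A row that does not fit $\mathcal P$ costs $\mathcal P$ exactly one flip, since we can undo its error. A row that does not fit $\mathcal Q$ costs $\mathcal Q$ at least one. Thus
$$f(\tilde M,\mathcal Q)-f(\tilde M,\mathcal P)\ge\sum_{i=1}^m D_i .$$

Let $a=\Pr(D_i=1)$ and $b=\Pr(D_i=-1)$. Clean rows fit $\mathcal P$, so $b\le q$. Applying Lemma 4.1 when the row has no error, and Lemma 4.2 when it has one, we get
$$a-b=\mathbf E[D_i]\ \ge\ (1-q)\frac1n-q\,\frac{n-K}n\ \ge\ \varepsilon .$$
Put $\theta=\frac{2q+\varepsilon}{2q+2\varepsilon}\in(0,1)$. Then $a-\frac b\theta=a-b-\frac{b\varepsilon}{2q+\varepsilon}\ge\frac\varepsilon2$, and so
$$\mathbf E[\theta^{D_i}]=1-(1-\theta)\Big(a-\frac b\theta\Big)\le1-\frac{\varepsilon^2}{4(q+\varepsilon)} .$$
By Markov's inequality,
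$$\Pr\Big(\sum_iD_i\le0\Big)\le\mathbf E[\theta^{D_1}]^m\le\exp\left(-\frac{m\varepsilon^2}{4(q+\varepsilon)}\right).$$
A union bound over the at most $K^n$ partitions $\mathcal Q$ completes the proof. ∎

**Proof of Corollary 2.4.** We have $(K-1)^2+K\ge\frac34K^2$ and $\eta\le K^2$. Also $n^2-2K\le n^2-4\le\frac14n^3$, which is clear for $n\ge4$ and is checked directly for $n=2,3$. So the denominator in (1) is at least $\frac34K^2n^3-K^2(n^2-2K)\ge\frac12K^2n^3$, and (1) gives
$$q+2\varepsilon\le\frac{2K}{n^2}\le\frac2n. \tag{2}$$
Since $n^2-2K(n-K+1)=(n-K)^2+K(K-2)\ge0$ and $n\le n^2/K$, it follows that
$$(n-K+1)q+n\varepsilon\le\frac{n^2}{2K}(q+2\varepsilon)\le1 .$$
Hence Theorem 2.3 applies. By (2) and the assumption on $m$, the probability of failure is at most
$$K^ne^{-nm\varepsilon^2/8}\le\Big(\frac{K\delta}{2n^2}\Big)^n\le\delta. \qquad∎$$
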